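# LONG STEPS IN THE TAJI–FUKUSHIMA DESCENT METHOD CAN BE BLOCKED FOR EXPONENTIALLY MANY ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** The descent method of Taji and Fukushima for the complementarity problem searches along the direction $\max(0,x-F(x)/\delta)-x$ and permits step sizes greater than one. In their experiments, these long steps made the iteration count nearly independent of $\delta$. We study how far this can hold in the worst case. For every $\delta>1$ and all large $n$, we construct linear complementarity problems in $n$ variables on which no step longer than one is feasible during the first $2^{\Omega(n)}$ iterations, whatever feasible positive step sizes are used. The matrix is symmetric and arbitrarily close to the identity, yet halving the error takes $\Omega(\min\{\delta,2^{cn}\})$ iterations for a constant $c>0$. We also prove a converse for strongly monotone affine problems. If $\delta$ is large, the Armijo constant is below the modulus, and steps are cut off at the boundary, then the method converges linearly at a rate independent of $\delta$, with an iteration count that depends on the dimension through a factor $2^{O(n\log n)}$.

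## 1. Introduction

Given a mapping $F:R^n\to R^n$, the complementarity problem asks for a vector $x$ with

$$x\ge0,\quad F(x)\ge0\quad\text{and}\quad x^TF(x)=0. \tag{1}$$

We deal with the linear case $F(x)=Ax+q$. When $A$ is positive definite, problem (1) has a unique solution $x^*$.

Fukushima [5] introduced a descent method for variational inequalities, whose search direction for problem (1) is

$$d_\delta(x)=\max(0,x-F(x)/\delta)-x, \tag{2}$$

where $\delta>0$ and the maximum is componentwise. Unit steps along (2) give the projection method, which slows down in proportion to $\delta$ when $\delta$ is large. Taji and Fukushima [10] let the line search go beyond the unit step, towards the boundary of the orthant, and proved global convergence for smooth strongly monotone mappings. In their Table 1, this method takes between 229 and 385 iterations for all tested $\delta$ from $0.5$ to $1000$, while the projection method takes 9998 iterations at $\delta=1000$. This suggests that their theorem might be improved to an efficiency estimate that is uniform in large $\delta$.

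The obstacle is that the boundary may cut a long step short. Wolfe [12] showed that this can make the steepest feasible direction method, which is the limit $\delta\to\infty$, converge to a nonoptimal point; see also Dussault and Fournier [3]. Their objective functions are not quadratic. Infinite sequences of blocked steps in convex quadratic programming are considered by Langlois et al. [8]. Exponential lower bounds are known for pivoting methods on symmetric positive definite complementarity problems [4], and for the active-set method under every pivot rule when a convex function is maximized over a polytope [1]. These results do not apply to the direction (2). We know of no earlier superpolynomial lower bound for feasible steps along (2), or along the steepest feasible direction, on well-conditioned linear problems.

In this paper we show that long steps can be unavailable for $2^{\Omega(n)}$ iterations, under every rule that takes positive steps and keeps the iterates nonnegative (Theorem 1). This happens on an open set of problems with $A$ arbitrarily close to the identity. We then show that the exponent is correct up to a factor $O(\log n)$ in the resulting iteration bound. For this we bound the number of active-set changes of the projection method for arbitrary affine mappings and step sizes (Theorem 2). Uniform bounds on switchings are known for Lipschitz piecewise affine differential equations [9]; ours is explicit and holds in discrete time. It gives the method of [10] a convergence rate independent of large $\delta$ on strongly monotone affine problems (Theorem 3).

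## 2. Descent method with long steps

In this section, we recall the method of [10] with the parameter matrix $D=\delta I$ used in its experiments. We write $a_+=\max(0,a)$, and $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. The merit function is

$$f(x)=\frac1{2\delta}\left\{\|F(x)\|^2-\|(F(x)-\delta x)_+\|^2\right\}. \tag{3}$$

For $x\ge0$ and $d=d_\delta(x)$, the longest feasible step is

$$\hat t=\sup\{t\ge0\mid x+td\ge0\}\ \ge1 .$$

A step $t$ is called *acceptable* if $f(x)-f(x+td)\ge\sigma t\|d\|^2$.

**Algorithm 1:** Choose $x^0\ge0$, $\alpha>1$, $\beta\in(0,1)$ and $\sigma,\delta>0$. For $k=0,1,\ldots$, put $x=x^k$ and $d=d_\delta(x)$, stop if $d=0$, and otherwise proceed as follows.

1. If the unit step is not acceptable, let $t$ be the first acceptable step among $\beta,\beta^2,\ldots$, and go to 3.
2. Set $t=1$. While $t<\hat t$, $t$ is acceptable, and $t'=\min(\alpha t,\hat t)$ satisfies $f(x+t'd)\le f(x+td)$, replace $t$ by $t'$.
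3. Set $t_k=t$ and $x^{k+1}=x+t_kd$.

The loop printed in [10] tests feasibility before it enlarges the step, so its last enlargement can leave the orthant. We have cut that step off at $\hat t$. The lower bound below applies to this and to any other choice of a feasible positive step.

## 3. Lower bound

In this section, we consider all sequences of the form

$$x^{k+1}=x^k+t_kd_{\delta_k}(x^k),\qquad 0<t_k\le\hat t_k, \tag{4}$$

where $\hat t_k$ is the longest feasible step along $d_{\delta_k}(x^k)$. The numbers $t_k$ and $\delta_k$ may be chosen with full knowledge of the problem, and no merit function has to decrease.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $K\ge2$ and $n\ge C\ln K$ be integers, and let $\Delta>1$ and $0<\varepsilon<1$. Then there exist a symmetric $n\times n$ matrix $A$ with $\|A-I\|<\varepsilon$, a vector $q$ for which $x^*>0$, and a point $x^0>0$ different from $x^*$, such that every sequence (4) with all $\delta_k\ge\Delta$ satisfies*

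$$\hat t_k\le\frac{\delta_k}{\Delta}\quad\text{and}\quad\|x^k-x^*\|\ge(1-\varepsilon)\Big(1-\frac1\Delta\Big)^k\|x^0-x^*\| \tag{5}$$

*for $0\le k\le K$. The inequalities (5) remain valid for all data sufficiently close to $(A,q,x^0)$.*

In particular, if $\delta_k=\Delta$ for all $k$, then $\hat t_k=1$ for $k\le K$. The rate in (5) is sharp as $\varepsilon\to0$, since unit steps then contract the error by the factor $\|I-A/\Delta\|\le1-(1-\varepsilon)/\Delta$.

To prove the theorem, we build a triangular system in which some component is always about to reach zero. Its main part is a clock whose frequency doubles with every seven new variables. Repeated doubling is familiar from [7] and from the sawtooth functions of [11]. Here it must work for arbitrary step sizes, with a timing error that grows only additively.

### 3.1. Gates

A sequence of pairs $(s_k,\gamma_k)$ is *admissible* if $s_k>0$ and $1\le\gamma_k\le1/s_k$. Thus $s_k\le1$. We put $\tau_k=\sum_{j<k}s_j$ and study the recursion

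$$y^{k+1}=\max\{(1-s_k\gamma_k)y^k,\ y^k+s_kNy^k\}. \tag{6}$$

**Proposition 1** *For every $T\ge10^4$, there exist a strictly lower triangular matrix $N$ of order $O(\ln T)$ and a vector $y^0\ge0$ with $y_1^0=1$ such that the following holds. For every admissible sequence and every $k$ with $\tau_k\le T/2$, some index $i$ satisfies*

$$y_i^k\ge1\quad\text{and}\quad y_i^k+(Ny^k)_i\le-1. \tag{7}$$

The proof is completed in Section 3.2. Since $y^k$ depends only on the first $k$ pairs, we may replace the later pairs by $(1,1)$ and assume $\tau_k\to\infty$.

The first component of (6) is constantly one. We call the other components *gates*. A gate $y$ is specified by its *input* $u$, the corresponding component of $Ny$, which may be any affine function of earlier gates. Until the last step of the proof, all gates start at zero. We interpolate linearly between the times $\tau_k$, so that $y\ge0$ and

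$$\dot y(\tau)=\max\{-\gamma_ky(\tau_k),\,u(\tau_k)\}\qquad(\tau_k<\tau<\tau_{k+1}). \tag{8}$$

We call $u(\tau_k)$ the *delayed input* at time $\tau$. The delay is at most one. By (8), $\dot y$ lies between the delayed input and its positive part.

Set

$$G=7\ln T,\qquad\omega=T^{-4},\qquad\Gamma=4T^2,$$

and choose the integer $m$ so that $P=2^{-m}T$ lies in $[24G,48G)$. Then $m\ge1$ and

$$1500<P\le T/2,\qquad4m+4\le G,\qquad\Gamma(m+1)\omega\le1. \tag{9}$$

**Lemma 1** *(a) If $u\le2T$ on $[0,T]$ and $u\le-2T^2$ on $[a,b]\subset[0,T]$, then $y\le\omega$ on $[a+G,b]$.*

*(b) If the inputs of gates $y$ and $y'$ satisfy $u=u'+a$ for a constant $a\ge0$, then $y\ge y'$ and $\dot y-\dot y'\le a$. The latter is an equality whenever the delayed input of $y'$ is nonnegative.*

**Proof.** (a) We have $y\le2T^2$ on $[0,T]$. Hence (8) gives $\dot y(\tau)\le-y(\tau_k)\le-y(\tau)$ on $[a+1,b]$. It follows that $y\le2T^2e^{1-G}\le\omega$ on $[a+G,b]$.

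(b) The expression $\max\{(1-s_k\gamma_k)y,\,y+s_ku\}$ is nondecreasing in $y$ and $u$, so $y\ge y'$ by induction. The other assertions then follow from (8). □

### 3.2. Clocks

Let $0\le l\le m$ and $Q=2^{-l}T$. The *periods* of level $l$ start at the times $c=0,Q,\ldots,T-Q$. In each period we use the local time $\theta=\tau-c$. All intervals below, except $[0,T]$, refer to local time, and negative times are ignored when $c=0$.

A *clock of level $l$* is a pair $(z,g)$ of affine functions of gates with the following properties for every admissible sequence. First, $-1\le z\le2T$ and $g\ge0$ on $[0,T]$. Second, in every period,

$$g\ge1\quad\text{on }[-4G,-3G], \tag{10a}$$

$$g\le l\omega\quad\text{on }[0,Q-5G], \tag{10b}$$

$$\theta-4l\le z\le\theta_+\quad\text{on }[-3G,Q-5G]. \tag{10c}$$

Thus $z$ measures local time, and $g$ can be used to reset other gates before a period starts.

Given such a clock, let $Y[a,p]$ denote a new gate with input

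$$z-a-\Gamma(g+p),$$

where $0\le a\le Q-5G$ and $p$ is either zero or an earlier gate. This input is at most $2T$, and it is at most $-2T^2$ when $g\ge1$ or $p\ge1$. For $a+1\le Q-5G$, put

$$Z[a,p]=Y[a,p]-Y[a+1,p].$$

Lemma 1(b) gives $0\le Z[a,p]\le T$ on $[0,T]$.

**Lemma 2** *The following hold in every period.*

*(a) $Y[a,p]\le\omega$ on $[-3G,a]$, and $Z[a,p]\le\omega+(\theta-a)_+$ on $[-3G,Q-5G]$.*

*(b) If $p\le\omega$ on $[0,b]$, where $b\le Q-5G$, then $Y[a,p]\ge1$ on $[a+G,b]$, and $Z[a,p]\ge\theta-a-4l-3$ on $[-3G,b]$.*

**Proof.** (a) If $c>0$, then $Y[a,p]\le\omega$ at $\theta=-3G$ by (10a) and Lemma 1(a). If $c=0$, the gate starts at zero. By (10a) and (10c), its input is nonpositive on $[-4G,a]$, so it does not increase on $[-3G,a]$. The bound on $Z[a,p]$ follows from $Z[a,p]\le Y[a,p]$ and Lemma 1(b).

(b) By (9), (10b) and (10c), the delayed input of $Y[a,p]$ is at least $\theta-a-4l-2$ on $[1,b]$. Integrating from $\theta=a+4l+2$ and using $G\ge4l+4$, we obtain the first assertion. Likewise, the delayed input of $Y[a+1,p]$ is nonnegative on $[a+4l+3,b]$, so $Z[a,p]$ has slope one there. Since $Z[a,p]\ge0$, the second assertion follows. □

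**Lemma 3** *A clock of level $m$ can be built from $7m+1$ gates.*

**Proof.** For level zero, take $g=0$ and the gate $z=\tau$, whose input is one. Given a clock $(z,g)$ of level $l<m$, put $H=Q/2\ge24G$ and define

$$p_1=Y[H-5G,0],\qquad p_2=Y[H-3G,0],\qquad w=Y[H-5G,p_2],$$

$$g'=g+w,\qquad z'=Z[0,p_1]+Z[H,0]-1.$$

This uses seven new gates, and $-1\le z'\le2T$ and $g'\ge0$ hold on $[0,T]$. Lemma 2 yields

$$\begin{array}{ll}
p_1\le\omega\ \text{ on }[-3G,H-5G],&\quad p_1\ge1\ \text{ on }[H-4G,Q-5G],\\
p_2\le\omega\ \text{ on }[-3G,H-3G],&\quad p_2\ge1\ \text{ on }[H-2G,Q-5G],\\
w\le\omega\ \text{ on }[-3G,H-5G],&\quad w\ge1\ \text{ on }[H-4G,H-3G].
\end{array}$$

By Lemma 1(a), the lower bounds on $p_2$ and $p_1$ imply

$$w\le\omega\ \text{ on }[H-G,Q-5G],\qquad Z[0,p_1]\le\omega\ \text{ on }[H-3G,Q-5G]. \tag{11}$$

Hence $g'$ satisfies (10a) and (10b) at level $l+1$, in both of the periods that start at $c$ and $c+H$.

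On $[-3G,H-5G]$, Lemma 2 gives $\theta-4l-3\le Z[0,p_1]\le\omega+\theta_+$ and $0\le Z[H,0]\le\omega$. Therefore

$$\theta-4(l+1)\le z'\le\theta_+.$$

On $[H-3G,Q-5G]$, Lemma 2 and (11) give in the same way

$$\theta-H-4(l+1)\le z'\le(\theta-H)_+.$$

These are the inequalities (10c) for the two new periods. □

**Proof of Proposition 1.** Take a clock $(z,g)$ of level $m$, whose period is $P$. Add gates $v_j$ with inputs

$$u_j=a_j-z-\Gamma g,\qquad a_j=\frac j{48}-1,\qquad j=0,1,\ldots,\lceil25P\rceil .$$

Fix a period and a local time $\theta\in[P/4,3P/4]$, and note that $\theta\le P-5G$. We show that one of these gates satisfies (7) at this time.

Since $z\ge-1$, the gate $v_0$ is identically zero. Every $v_j$ is at most $\omega$ at local time $-3G$ by Lemma 1(a), or starts at zero if $c=0$. Lemma 1(b) therefore gives

$$v_j(\theta)-v_{j-1}(\theta)\le\omega+\frac{\theta+3G}{48}\le1+\frac P{48}. \tag{12}$$

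If $a_j\ge2\theta/3$, then (9), (10b) and (10c) imply

$$v_j(\theta)\ge\int_1^\theta\Big(\frac{2\theta}3-\theta'-1\Big)d\theta'=(\theta-1)\Big(\frac\theta6-\frac32\Big)\ge1. \tag{13}$$

The last $a_j$ is at least $P/2\ge2\theta/3$. Hence there is a least index $j$ with $v_j(\theta)\ge1$, and $j\ge1$. For this index, (12) gives $v_j(\theta)\le2+P/48$, and (13) gives $a_{j-1}<2\theta/3$. By (10c),

$$u_j(\theta)\le\frac{2\theta}3+1-(\theta-4m)\le-\frac P{12}+G\le-\frac P{24}.$$

Thus $v_j(\theta)+u_j(\theta)\le2-P/48\le-1$, as required.

To cover the remaining times, use two independent copies of all the gates. The first starts at zero. The second starts in the state reached at time $P/2$ under some fixed admissible sequence of total length $P/2$. Concatenation preserves admissibility, so the above analysis applies to the second copy with time shifted by $P/2$. For every $\tau\le T/2$, either $\tau$ or $\tau+P/2$ lies in $[P/4,3P/4]$ modulo $P$. This proves (7). The number of gates is $O(m+P)=O(\ln T)$. □

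### 3.3. Proof of Theorem 1

Apply Proposition 1 with $T=\max(2K,10^4)$. If $C$ is large enough, we can pad $N$ and $y^0$ with zeros to order $n$. Since $\tau_k\le k$, property (7) holds for all $k\le K$.

We first show that it survives perturbation. For an admissible sequence, consider

$$\tilde y^{k+1}=\max\{(1-s_k\gamma_k)\tilde y^k,\ \tilde y^k+s_k(\tilde N\tilde y^k+e^k)\}, \tag{14}$$

where $\|\tilde N-N\|_\infty$, $\|\tilde y^0-y^0\|_\infty$ and all $\|e^k\|_\infty$ are at most $\nu$. Let $|\cdot|$ denote entrywise absolute values, let $\mathbf 1$ be the vector of ones, and put $\Lambda=\|(I+|N|)^K\|_\infty$. Then $\|y^k\|_\infty\le\Lambda\|y^0\|_\infty$ for $k\le K$, and

$$|\tilde y^{k+1}-y^{k+1}|\le(I+|N|)\,|\tilde y^k-y^k|+\nu(\|\tilde y^k\|_\infty+1)\mathbf 1 .$$

By induction,

$$\|\tilde y^k-y^k\|_\infty\le\nu\Lambda(K+1)(\Lambda\|y^0\|_\infty+2)\qquad(k\le K),$$

provided that the right side is at most one. We can therefore fix $\nu>0$, independent of the admissible sequence, such that for each $k\le K$ we have $\tilde y_1^k\ge1-\varepsilon/3$ and

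$$\tilde y_i^k>0,\qquad\tilde y_i^k+(\tilde N\tilde y^k+e^k)_i<0\qquad\text{for some }i. \tag{15}$$

Next we choose the data. Let $\lambda=\Delta-1$, $S=\mathrm{diag}(1,\rho,\ldots,\rho^{n-1})$ and

$$A_0=I-\lambda(SNS^{-1}+S^{-1}N^TS).$$

This matrix is symmetric. Since $N$ is strictly lower triangular, as $\rho\downarrow0$ we have $A_0\to I$, $\|Sy^0\|\to1$ and

$$(I-S^{-1}A_0S)/\lambda=N+S^{-2}N^TS^2\to N.$$

Fix a sufficiently small $\rho$. For data $(A,q,x^0)$ with $x^0\ge0$, put

$$\tilde N=(I-S^{-1}AS)/\lambda,\qquad\tilde q=-S^{-1}q/\lambda,\qquad\tilde y^0=S^{-1}x^0,$$

and let $\kappa=(1-1/\Delta)^K$. All such data in some neighborhood of $(A_0,0,Sy^0)$ satisfy

$$\|A-I\|<\varepsilon,\quad\|\tilde N-N\|_\infty\le\nu,\quad\|\tilde y^0-y^0\|_\infty\le\nu,\quad\|\tilde q\|_\infty\le\kappa\nu,$$

$$\|x^*\|\le\kappa\varepsilon/3,\qquad0<\|x^0-x^*\|\le1+\varepsilon/3.$$

Here we used $(1-\varepsilon)\|x^*\|\le\|q\|$, which follows from $x^{*T}F(x^*)=0$. The interior of this neighborhood contains data with $A=A_0$, $x^0>0$ and $q=-A_0x^*$ for a small $x^*>0$. It remains to prove (5) throughout the neighborhood.

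Put $h_j=t_j/\delta_j$. Let $k\le K$, and suppose inductively that $h_j\le1/\Delta$ for all $j<k$. For $j\le k$, define

$$\kappa_j=\prod_{i<j}(1-h_i)\ge(1-1/\Delta)^j,\qquad\tilde y^j=S^{-1}x^j/\kappa_j,\qquad e^j=\tilde q/\kappa_j.$$

Then $\|e^j\|_\infty\le\nu$ and

$$x^j-F(x^j)=\lambda\kappa_jS(\tilde N\tilde y^j+e^j). \tag{16}$$

We can write (4) as

$$x^{j+1}=(1-h_j)x^j+h_j\max\{-(\delta_j-1)x^j,\ x^j-F(x^j)\}.$$

With $s_j=\lambda h_j/(1-h_j)\le1$, this becomes

$$\tilde y^{j+1}=\max\Big\{\Big(1-s_j\frac{\delta_j-1}{\lambda}\Big)\tilde y^j,\ \tilde y^j+s_j(\tilde N\tilde y^j+e^j)\Big\}\qquad(j<k).$$

Since $\tilde y^j$ and $\tilde y^{j+1}$ are nonnegative, a negative coefficient in the first term may be replaced by zero. Thus (14) holds with the admissible choice $\gamma_j=\min\{(\delta_j-1)/\lambda,\,1/s_j\}$.

By (15) and (16), some index $i$ has $x_i^k>0$ and $F_i(x^k)>\Delta x_i^k$. The $i$-th component of $d_{\delta_k}(x^k)$ is then at most $-\Delta x_i^k/\delta_k$. Hence $\hat t_k\le\delta_k/\Delta$ and $h_k\le1/\Delta$, which completes the induction. Finally,

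$$\|x^k-x^*\|\ge\kappa_k\tilde y_1^k-\|x^*\|\ge(1-2\varepsilon/3)(1-1/\Delta)^k.$$

Together with $\|x^0-x^*\|\le1+\varepsilon/3$, this proves (5). □

**Remark 1** The steepest feasible direction at $x\ge0$ has components $-F_i(x)$ where $x_i>0$ and $(-F_i(x))_+$ where $x_i=0$. It equals $\delta d_\delta(x)$ for all sufficiently large $\delta$, so Theorem 1 covers it. Take $K=\lfloor e^{n/C}\rfloor$, $\Delta=3K$ and $\varepsilon<1/4$. Then steepest feasible descent, with any feasible positive step sizes, needs $2^{\Omega(n)}$ iterations to halve the error on a quadratic program over $R^n_+$ whose Hessian is within $\varepsilon$ of the identity.

## 4. Upper bound

In this section, we show that on affine problems the slowdown caused by the boundary is bounded in terms of the dimension alone. The matrix $A$ need not be symmetric.

### 4.1. Changes of the active set

Consider finitely many steps of the projection method

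$$x^{k+1}=\max(0,x^k-h_kF(x^k)),\qquad x^0\ge0,\quad h_k>0. \tag{17}$$

Component $i$ *switches* at step $k$ if exactly one of $x_i^k$ and $x_i^{k+1}$ is zero. We then call $k$ a *switching step*.

**Theorem 2** *Let $F(x)=Ax+q$ with $\|A\|\le L$, where $L>0$. Then (17) has at most $(80n)^n(1+L\sum_kh_k)$ switching steps.*

By rescaling $F$ and the $h_k$, we may assume $L=1$ in the proof. A *run* is a set of consecutive steps, and its *duration* is the sum of their $h_k$. We first establish a lemma. It combines Rolle's theorem with averaging over random hyperplanes, an idea used for smooth curves by Khovanskii and Yakovenko [6].

**Lemma 4** *Let a run have duration at most $4^{-n}$, and let the set $\mathcal I$ of components that switch in it be nonempty. Then the run contains fewer than $10n$ disjoint subruns in each of which every $i\in\mathcal I$ switches at least twice.*

**Proof.** Write $b^k=F(x^k)$. Let $\Pi$ be the coordinate projection onto $\mathcal I$, and let $\Theta$ be the coordinate projection onto the components that stay positive throughout the run. All other components stay zero. Since $|x_i^{k+1}-x_i^k|\le h_k|b_i^k|$, we have, with $B=-A\Theta$,

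$$b^{k+1}=b^k+h_k(Bb^k+e^k),\qquad\|B\|\le1,\quad\|e^k\|\le\|\Pi b^k\|. \tag{18}$$

Let $\xi_0,\ldots,\xi_n$ be independent standard Gaussian vectors in $R^n$, and define

$$U_l^k=\sum_{j=0}^l\xi_{l-j}^T\Pi B^jb^k\qquad(0\le l\le n).$$

The standard deviations satisfy $\mathrm{sd}(U_l^k)^2=\sum_{j\le l}\|\Pi B^jb^k\|^2$. For $l<n$, equation (18) gives

$$U_l^{k+1}=U_l^k+h_k(U_{l+1}^k+W_l^k), \tag{19}$$

where

$$W_l^k=-\xi_{l+1}^T\Pi b^k+\sum_{j=0}^l\xi_{l-j}^T\Pi B^je^k,\qquad\mathrm{sd}(W_l^k)\le\sqrt{n+1}\ \mathrm{sd}(U_l^k).$$

The eigenvalues of $B$ lie in the unit disk, so the absolute values of the nonleading coefficients of its characteristic polynomial sum to at most $2^n-1$. The Cayley–Hamilton theorem then gives $\mathrm{sd}(U_n^k)\le2^n\mathrm{sd}(U_{n-1}^k)$. We absorb $U_n^k$ into $W_{n-1}^k$ and redefine $U_n^k=0$. Equation (19) still holds, and there are constants $c_l$ with

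$$\mathrm{sd}(W_l^k)\le c_l\,\mathrm{sd}(U_l^k),\qquad\sum_{l<n}c_l\le n\sqrt{n+1}+2^n\le4^n. \tag{20}$$

Let $V_l$ be the number of sign changes of the sequence $(U_l^k)_k$ along the run, with zeros deleted. Call step $k$ *bad for $l$* if $0<|U_l^k|\le h_k|W_l^k|$, and let $X_l$ count these steps.

For each sign change, select the last nonzero term $U_l^k$ before it. The selected terms alternate in sign and satisfy $U_l^kU_l^{k+1}\le0$. If a selected step is not bad, then (19) shows that $U_{l+1}^k$ is nonzero and has the sign opposite to $U_l^k$. Deleting one term from a sequence removes at most two sign changes. Hence $V_{l+1}\ge V_l-1-2X_l$, and $V_n=0$ yields

$$V_0\le n+2\sum_{l<n}X_l. \tag{21}$$

Two nonzero linear forms in a standard Gaussian vector have opposite signs with probability equal to their angle divided by $\pi$. If $\mathrm{sd}(U_l^k)>0$ and $c_lh_k<1$, then each of the forms $U_l^k\pm h_kW_l^k$ makes an angle of at most $\arcsin(c_lh_k)\le\pi c_lh_k/2$ with $U_l^k$. At a bad step their product is nonpositive. So step $k$ is bad for $l$ with probability at most $c_lh_k$, a bound that is trivial in the remaining cases. By (20), (21) and the assumption on the duration,

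$$\mathrm E\,V_0\le n+2\le3n. \tag{22}$$

On the other hand, delete the indices with $\Pi b^k=0$ and put $\zeta^k=\Pi b^k/\|\Pi b^k\|$. Then $\pi\mathrm E\,V_0$ is the sum of the angles between consecutive vectors $\zeta^k$. This is at least the length of the polygonal line through them.

Consider a subrun in which each $i\in\mathcal I$ switches twice. Each such component both reaches zero and leaves zero, so $b_i^k$ takes both signs at steps of the subrun. The total variation of $\zeta_i^k$ in the subrun is therefore at least the absolute value of its first term. Hence the vector of these variations has norm at least one. By the triangle inequality, the corresponding part of the polygonal line has length at least one. Thus (22) allows at most $3\pi n<10n$ disjoint subruns of this kind. □

**Proof of Theorem 2.** We claim that a run of duration at most $4^{-n}$, in which at most $s$ components switch, has fewer than $(20n)^s$ switching steps. This is clear for $s=0$. Suppose that it holds for $s-1$ and that some run violates it for $s$. Cut this run into $20n$ subruns with at least $(20n)^{s-1}$ switching steps each. By the induction hypothesis, all $s$ components switch in every subrun. Joining the subruns in consecutive pairs contradicts Lemma 4, and the claim follows.

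Now divide all the steps into consecutive groups, ending a group as soon as its duration exceeds $4^{-n}$. There are at most $1+4^n\sum_kh_k$ groups. The claim applies to each group without its last step, so each group has at most $(20n)^n$ switching steps. □

**Remark 2** The factor $(80n)^n$ cannot be replaced by $2^{o(n)}$. Indeed, apply (17) with $h_k=1/\Delta$ to the problem of Remark 1. Since $\hat t_k=1$, each of the first $K$ steps is a switching step, while their total duration is $1/3$.

### 4.2. Rate of convergence of Algorithm 1

**Theorem 3** *Let $F(x)=Ax+q$, where $\|A\|\le L$ and $v^TAv\ge\mu\|v\|^2$ for all $v$. Suppose that $0<\sigma<\mu$, and put*

$$\eta=\frac{\mu-\sigma}{\alpha L^2},\qquad J=2(80n)^n+1.$$

*Then, for every $\delta\ge1/\eta$ and $x^0\ge0$, the iterates of Algorithm 1 satisfy*

$$\|x^k-x^*\|\le\frac2\mu\|F(x^0)\|\exp\Big(-\sigma\max\Big\{\frac k\delta,\ \eta\Big\lfloor\frac kJ\Big\rfloor\Big\}\Big).$$

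**Proof.** The assumptions imply $L\eta\le1$, $\delta\ge L$ and $\delta\ge\mu^2/(\mu-\sigma)\ge4\sigma$. Fix an iterate $x$, and put

$$b=F(x),\qquad r=\min(\delta x,b)=-\delta d_\delta(x),\qquad\phi(h)=\delta f(x-hr).$$

A step $t$ corresponds to $h=t/\delta$. We have $b-r=(b-\delta x)_+$ and $r^T(b-r)\ge0$, and (3) gives

$$\phi(0)=\tfrac12\|r\|^2+r^T(b-r),\qquad\phi'(0)=-r^TAr-\delta r^T(b-r). \tag{23}$$

By (3), $\phi$ is the sum of $\frac12\|b-hAr\|^2$ and a differentiable concave function of $h$. Hence, for $0\le h\le\alpha\eta$,

$$\phi'(h)\le\phi'(0)+hL^2\|r\|^2\le-\sigma\|r\|^2-\delta r^T(b-r)\le-2\sigma\phi(0). \tag{24}$$

Thus $f$ decreases along the ray in this range, and all feasible steps in it are acceptable. This includes the unit step, since $1/\delta\le\eta$.

Put $h_k=t_k/\delta$. We have shown that $h_k\ge1/\delta$, and that either $h_k>\eta$ or $t_k=\hat t_k$. If $h_k>\eta$, then the first trial value of $h$ above $\eta$ is at most $\alpha\eta$, and later enlargements do not increase $f$. In all cases, (24) yields

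$$f(x^{k+1})\le\exp(-2\sigma\min(h_k,\eta))\,f(x^k). \tag{25}$$

For $1\le t\le\hat t$, we have $x+td_\delta(x)=\max(0,x-hb)$. Indeed, both sides have $i$-th component $x_i-hb_i$ if $b_i\le\delta x_i$. Otherwise, feasibility forces $(1-t)x_i=0$, and both components vanish. So the iterates obey (17), and every step with $t_k=\hat t_k$ is a switching step.

It follows that the sum of $\min(h_k,\eta)$ over any $J$ consecutive iterations is at least $\eta$. Otherwise these would be $J$ switching steps with $L\sum h_k\le1$, contrary to Theorem 2. Therefore

$$\sum_{j<k}\min(h_j,\eta)\ge\max\{k/\delta,\ \eta\lfloor k/J\rfloor\}. \tag{26}$$

Finally, $x-r/\delta$ and $b-r$ are nonnegative and complementary, and so are $x^*$ and $F(x^*)$. With $v=x-x^*$, this gives $(v-r/\delta)^T(Av-r)\le0$. Hence

$$\mu\|v\|\le(1+L/\delta)\|r\|\le2\|r\|.$$

By (3) and (23), we also have $\|r\|^2\le2\delta f(x)\le\|F(x)\|^2$. The theorem now follows from (25) and (26). □

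**Corollary 1** *Fix $\alpha>1$ and $\sigma\in(0,1/2)$, and let $\delta\ge9\alpha/(2-4\sigma)$. Let $\mathcal K(n,\delta)$ be the largest number of iterations that Algorithm 1 needs to reach $\|x^k-x^*\|\le\|F(x^0)\|/4$, over all $x^0\ge0$ and all affine problems in $R^n$ with $\|A-I\|\le1/2$. Then*

$$c_1\min\{\delta,\,2^{c_2n}\}\le\mathcal K(n,\delta)\le c_3\min\{\delta,\,(80n)^n\},$$

*where $c_1,c_2>0$ are absolute constants and $c_3$ depends only on $\alpha$ and $\sigma$.*

**Proof.** The upper bound follows from Theorem 3 with $\mu=1/2$ and $L=3/2$. For the lower bound, the case $F(x)=x$ gives $\mathcal K\ge1$, which suffices for bounded $n$. For larger $n$, apply Theorem 1 with $K=\lfloor e^{n/C}\rfloor$, $\Delta=\delta$ and $\varepsilon=1/10$. Since $x^*>0$, we have $F(x^*)=0$ and $\|F(x^0)\|\le1.1\|x^0-x^*\|$. Then (5) gives $\|x^k-x^*\|>\|F(x^0)\|/4$ for all $k\le\min(K,\delta/2)$. □

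## 5. Concluding remarks

For strongly monotone affine problems of fixed dimension, long steps do give an iteration bound independent of large $\delta$, as the experiments of [10] suggest. With $O(\log\delta)$ variables, however, they may give no benefit, and no other choice of feasible positive steps can restore it. The gap between $2^{\Omega(n)}$ and $2^{O(n\log n)}$ in Corollary 1 remains open.

Our examples have starting points whose components differ widely in magnitude, and the constant $C$ is large. They are worst cases and do not describe typical behavior. They also indicate what has to change in the method. On the problems of Theorem 1, a single projection step with $\delta=1$ reduces the error by the factor $\varepsilon$. The obstruction is therefore removed by allowing $\delta$ to decrease, or by searching along the projection arc as in [2].
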